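# A quartic growth threshold for the maximum principle at accumulation points of the SQH-KL scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential quadratic Hamiltonian scheme with Kullback-Leibler augmentation (SQH-KL) is analysed, with an Armijo acceptance test, for non-convex relaxed control problems governed by ordinary differential equations. Annunziato and Borzì proved that one step of this scheme reduces the cost if the augmentation weight is large. Here, for data with Lipschitz second derivatives in the state, all accumulation points are shown to satisfy the maximum principle if the averaged Hamiltonians fall off from their maxima faster than the fourth power of the distance. A smooth example with constant weight shows that the exponent four is critical. A second criterion covers a class of non-convex problems with oscillations. For control-affine systems with convex control set and a regular cost that is uniformly convex in the control, the adaptive scheme with uniform initialisation converges geometrically to an extremal for almost every initial state.

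**Mathematics Subject Classification.** 49K15, 49M05, 65K10.

**Keywords and phrases:** Young measure, Pontryagin maximum principle, sequential quadratic Hamiltonian method, Kullback-Leibler divergence, mirror descent.

## 1. Introduction

Young's relaxation supplies minimizers for non-convex control problems, and the Pontryagin maximum principle (PMP) supplies a condition that they must satisfy. Annunziato and Borzì [3] joined these two ideas in the SQH-KL scheme, which descends from the successive approximations of [9, 14]. Each step multiplies the current Young measure by an exponential of the Hamiltonian. Their main result, Theorem 6.2 in [3], states that this step reduces the cost when the augmentation weight $\epsilon$ exceeds a threshold $\epsilon^*$. It leaves open whether the iterates approach solutions of the PMP.

The scheme is a form of mirror descent, for which more has been proved since. For stochastic problems with measure-valued controls, Kerimkulov, Šiška, Szpruch and Zhang [8] obtain descent and vanishing increments without convexity. Under convexity, they prove a rate $O(1/k)$ against controls at finite divergence, which becomes geometric if the cost is regularised. Feng and Lu [6] give corresponding results for ordinary deterministic controls, and Chizat [5] treats convex problems with singular minimizers. PMP convergence without convexity is available for different updates, based on convex combinations with a maximiser of the Hamiltonian; see, *e.g.*, [15].

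The obstacle for the multiplicative update is that every ordinary control is a fixed point of it. Thus, vanishing increments carry no information on the PMP. Such spurious stationary points are studied in finite dimensions in [4]. For the related follow-the-regularised-leader dynamics, a smooth counterexample to convergence is given in [2], together with a positive result for analytic objectives on polytopes with Euclidean regularisation.

Our purpose is to determine when the multiplicative update overcomes this obstacle. Let $G$ denote the defect in the maximum condition and $\omega$ the modulus of continuity of the second state derivatives of the data. Let $\gamma(r)$ measure how far the limiting averaged Hamiltonians fall below their maxima at distance $r$. For $C^2$ data and an initial measure of full support, we prove that the scheme with an Armijo test satisfies

$$\limsup_{k\to\infty}G(\nu^k)\le C\,\liminf_{r\downarrow0}\frac{r^3\,\omega(r)}{\gamma(r)}. \tag{1.1}$$

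No convexity, analyticity or regularisation is required. For smooth data, the right-hand side vanishes unless $\gamma(r)=O(r^4)$, and we show that $\gamma(r)\ge cr^4$ is not sufficient for the PMP. We also replace $\epsilon^*$ by a threshold proportional to a variance of the Young measure. For a class of control-affine problems with uniformly convex control cost, this lets the weights tend to zero and gives geometric convergence for almost every initial state. To our knowledge, these results are new.

Some of our tools have known origins. The link between exponential weights and best replies to averaged payoffs is discussed in [7], and the use of the symmetry of a potential in selection dynamics goes back at least to [11]. Armijo tests for exponentiated gradients appear in [10], and geometrically increasing steps for Markov decision problems in [17].

In the next two sections, we formulate the problem and the scheme. Section 4 is devoted to the refined minimizing property. In Section 5, we prove (1.1) and a second criterion that allows oscillations. Section 6 verifies these criteria for three classes of problems and for generic costs. Geometric convergence is proved in Section 7, and the counterexample is constructed in Section 8. We close with some concluding remarks.

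## 2. Relaxed controls and the maximum principle

Let $K\subset\mathbb R^m$ be compact, and let $\mathcal U$ be the set of measurable families $\nu=(\nu_x)_{x\in[a,b]}$ of probability measures on $K$. For states in $\mathbb R^n$, we consider

$$\begin{aligned}&\min_{\nu\in\mathcal U}\ J(\nu):=\int_a^b\!\!\int_K\ell(x,y(x),v)\,\mathrm d\nu_x(v)\,\mathrm dx+\varphi(y(b))\\&\text{s.t.}\quad y'(x)=\int_Kf(x,y(x),v)\,\mathrm d\nu_x(v),\qquad y(a)=y_a.\end{aligned}\tag{2.1}$$

Throughout, we make the following assumption. It is the regularity used in the proof of Theorem 6.2 in [3], written for systems and with bounds that are uniform in $x$.

**Assumption 2.1.** The functions $f,\ell,\varphi$ are twice continuously differentiable in $y$. The functions $f,\ell$ and their first two $y$-derivatives are measurable in $x$, continuous in $(y,v)$, and bounded for bounded $y$. Moreover, $|f|\le C(1+|y|)$.

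Let $H(x,y,p,v)=p\cdot f(x,y,v)-\ell(x,y,v)$. We denote by $y_\nu$ the state and by $p_\nu$ the solution of

$$p'=-\int_K\partial_yH(x,y_\nu,p,v)\,\mathrm d\nu_x(v),\qquad p(b)=-\nabla\varphi(y_\nu(b)).$$

These functions are Lipschitz continuous and bounded by a constant $R$, uniformly in $\nu$. We regard

$$g_\nu(x,v):=H(x,y_\nu(x),p_\nu(x),v)$$

as an element of $X=L^1(a,b;C(K))$, whose norm is written $\|\cdot\|$. For $z\in X$, define

$$\langle z,\nu\rangle=\int_a^b\!\!\int_Kz\,\mathrm d\nu_x\,\mathrm dx,\qquad M(z)=\int_a^b\max_{v\in K}z(x,v)\,\mathrm dx,\qquad\Gamma(z,\nu)=M(z)-\langle z,\nu\rangle .$$

Notice that $\Gamma\ge0$ and that $\Gamma$ is 2-Lipschitz in $z$. The PMP states that an optimal $\nu$ satisfies

$$G(\nu):=\Gamma(g_\nu,\nu)=0 .$$

We call any control with this property an extremal.

The set $\mathcal U$ is weak\* sequentially compact [16]. By the Arzelà-Ascoli theorem and uniqueness for the two Cauchy problems, $\nu\mapsto(y_\nu,p_\nu)$ is continuous from this topology to the uniform one. Hence $G$ is continuous, and $G(\nu^k)\to0$ holds if and only if all accumulation points of $(\nu^k)$ are extremals. By Mazur's theorem, the set

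$$\mathcal Z:=\overline{\operatorname{conv}}\,\{g_\nu:\nu\in\mathcal U\}\subset X$$

is compact. In what follows, $c$ and $C$ are positive constants that may change from line to line.

## 3. The SQH-KL scheme

Put $h=1/\epsilon$. Maximising the relaxed Hamiltonian minus $\epsilon$ times the Kullback-Leibler divergence from $\nu$ gives the update (5.8) of [3], namely

$$\mathrm d(T_h\nu)_x(v)=\frac{e^{hg_\nu(x,v)}\,\mathrm d\nu_x(v)}{\int_Ke^{hg_\nu(x,\cdot)}\,\mathrm d\nu_x}.$$

We denote the gain in the Hamiltonian by $I(\nu,h)=\langle g_\nu,T_h\nu-\nu\rangle$.

**Algorithm 3.1** (SQH-KL method with Armijo test)**.**

1. Choose $\epsilon>0$, $\sigma>1$, $\zeta,\eta\in(0,1)$, and $\nu^0\in\mathcal U$ with $\operatorname{supp}\nu^0_x=K$ a.e. Set $k=0$.
2. Set $h=1/\epsilon$ and test whether
$$J(T_h\nu^k)-J(\nu^k)\le-\eta\,I(\nu^k,h).\tag{3.1}$$
3. If (3.1) fails, replace $\epsilon$ by $\sigma\epsilon$. Otherwise, set $\nu^{k+1}=T_h\nu^k$, $h_k=h$, $\epsilon_k=\epsilon$, and replace $\epsilon$ by $\zeta\epsilon$ and $k$ by $k+1$. Return to Step 2.

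Apart from omitting the stopping rules, we have changed only the test. In [3], its right-hand side is $-\eta\|T_h\nu^k-\nu^k\|_{L^1}$. With that choice, the increments are summable in $L^1$, so an iteration started from a density converges to a density. A different test is therefore needed to converge to controls made of Dirac masses.

We call $(\nu^k)$ an *admissible run* if $\operatorname{supp}\nu^0_x=K$ a.e., $\nu^{k+1}=T_{h_k}\nu^k$ with $h_k>0$, each step satisfies (3.1) with a fixed $\eta\in(0,1)$, and $\sum_kh_k=\infty$.

## 4. The minimizing property

Let $F=(f,\partial_yf,\partial^2_yf,\partial_y\ell,\partial_y^2\ell)$. We introduce a bounded pseudometric and a variance on $\mathcal U$ by

$$d(\mu,\nu)=\int_a^b\sup_{|y|\le R}\Big|\int_KF(x,y,v)\,\mathrm d(\mu_x-\nu_x)(v)\Big|\,\mathrm dx,$$

$$V(\nu)=\frac12\int_a^b\!\!\iint\sup_{|y|\le R}|F(x,y,v)-F(x,y,v')|^2\,\mathrm d\nu_x(v)\,\mathrm d\nu_x(v')\,\mathrm dx .$$

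We write $\bar V=\sup_{\mathcal U}V<\infty$. Further, let

$$\omega(r)=r+\sup|\nabla^2\varphi(y)-\nabla^2\varphi(\tilde y)|+\int_a^b\sup|\partial_y^2(f,\ell)(x,y,v)-\partial_y^2(f,\ell)(x,\tilde y,v)|\,\mathrm dx,$$

with suprema over $v\in K$ and $|y|,|\tilde y|\le R$, $|y-\tilde y|\le r$. This function is nondecreasing and subadditive. By dominated convergence $\omega(0+)=0$, so it is also continuous. Finally, set

$$B(\mu,\nu)=J(\mu)-J(\nu)+\langle g_\nu,\mu-\nu\rangle .$$

**Lemma 4.1.** *There is $L>0$ such that, for all $\mu,\nu\in\mathcal U$ and with $d=d(\mu,\nu)$,*

$$\|y_\mu-y_\nu\|_\infty+\|p_\mu-p_\nu\|_\infty+\|g_\mu-g_\nu\|\le Ld,\qquad|B(\mu,\nu)|\le Ld^2,\tag{4.1}$$

$$|B(\mu,\nu)-B(\nu,\mu)|\le L\,d^2\,\omega(d).\tag{4.2}$$

*Proof.* Let $e(x)$ be the integrand in the definition of $d$. The differences of the state and adjoint equations have control-dependent source terms bounded by $Ce(x)$. Grönwall's inequality gives the first estimate.

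Let $\nu^\lambda=\nu+\lambda(\mu-\nu)$ and $j(\lambda)=J(\nu^\lambda)$ for $\lambda\in[0,1]$. For a function $\psi$ evaluated along the state and adjoint of $\nu^\lambda$, write $\psi^\lambda=\int\psi\,\mathrm d\nu_x^\lambda$ and $\delta\psi=\int\psi\,\mathrm d(\mu_x-\nu_x)$. The $\lambda$-derivatives $\dot y,\ddot y$ of the state vanish at $a$ and solve

$$\dot y'=(\partial_yf)^\lambda\dot y+\delta f,\qquad\ddot y'=(\partial_yf)^\lambda\ddot y+(\partial_y^2f)^\lambda[\dot y,\dot y]+2\,\delta(\partial_yf)\,\dot y .$$

Thus $\|\dot y\|_\infty\le Cd$ and $\|\ddot y\|_\infty\le Cd^2$. Differentiating $j$, and integrating $(p\cdot\dot y)'$ and $(p\cdot\ddot y)'$ over $[a,b]$, we obtain $j'(\lambda)=-\langle g_{\nu^\lambda},\mu-\nu\rangle$ and

$$j''(\lambda)=\nabla^2\varphi\,[\dot y(b),\dot y(b)]-\int_a^b\Big((\partial_y^2H)^\lambda[\dot y,\dot y]+2\,\delta(\partial_yH)\,\dot y\Big)\mathrm dx .\tag{4.3}$$

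Since $|\delta(\partial_yH)|\le Ce(x)$, we have $|j''|\le Cd^2$. Between any two values of $\lambda$:

- $\dot y$ changes by at most $Cd^2$;
- $\delta(\partial_yH)$ changes by at most $Cd\,e(x)$, because $F$ contains its derivatives in $y$ and $p$ up to bounded factors;
- $\nabla^2\varphi$, and $(\partial^2_yH)^\lambda$ in the $L^1$-norm, change by at most $C\omega(d)$.

Therefore $|j''(\lambda)-j''(0)|\le Cd^2\omega(d)$. The remaining claims follow from Taylor's formula:

$$B(\mu,\nu)=\int_0^1(1-\lambda)j''(\lambda)\,\mathrm d\lambda,\qquad B(\mu,\nu)-B(\nu,\mu)=\int_0^1(1-2\lambda)\big(j''(\lambda)-j''(0)\big)\,\mathrm d\lambda .\quad\square$$

**Theorem 4.2.** *For every $\nu\in\mathcal U$, the gain $I(\nu,h)$ is nonnegative and nondecreasing in $h$, and*

$$d(T_h\nu,\nu)^2\le I(\nu,h)\int_0^hV(T_s\nu)\,\mathrm ds,\tag{4.4}$$

$$J(T_h\nu)-J(\nu)\le-\Big(1-L\int_0^hV(T_s\nu)\,\mathrm ds\Big)I(\nu,h).\tag{4.5}$$

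*Proof.* For a continuous $\psi$ on $K$, the derivative of $s\mapsto\int\psi\,\mathrm d(T_s\nu)_x$ is

$$\frac12\iint(\psi(v)-\psi(v'))\,(g_\nu(x,v)-g_\nu(x,v'))\,\mathrm d(T_s\nu)_x(v)\,\mathrm d(T_s\nu)_x(v').$$

Choosing $\psi=g_\nu(x,\cdot)$ shows that

$$I(\nu,h)=\int_0^h\!\!\int_a^b\operatorname{Var}_{(T_s\nu)_x}g_\nu(x,\cdot)\,\mathrm dx\,\mathrm ds .$$

Next, choose $\psi=F(x,y,\cdot)$, take the supremum over $y$, and apply the Cauchy-Schwarz inequality in $(s,x,v,v')$. This gives (4.4). Since $J(T_h\nu)-J(\nu)=-I(\nu,h)+B(T_h\nu,\nu)$, estimate (4.5) follows from (4.1). $\square$

In particular, the cost decreases strictly if $\epsilon>L\bar V$ and $T_h\nu\ne\nu$, which recovers Theorem 6.2 of [3]. Moreover, (3.1) holds for $\epsilon\ge L\bar V/(1-\eta)$. Hence every iteration of Algorithm 3.1 ends after finitely many trials, the $\epsilon_k$ are bounded above, and the algorithm produces an admissible run. So does any constant weight $\epsilon>L\bar V$.

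## 5. The maximum principle in the limit

Consider an admissible run, and put $t_k=h_0+\dots+h_{k-1}$, $t_0=0$. For $t\in[t_k,t_{k+1})$, let $\nu(t)=\nu^k$ and $g(t)=g_{\nu^k}$. The averaged Hamiltonian is

$$z(t)=\frac1t\int_0^tg(u)\,\mathrm du\in\mathcal Z .$$

Let $\mathcal Z_\infty$ be its set of accumulation points as $t\to\infty$. By compactness, $\operatorname{dist}(z(t),\mathcal Z_\infty)\to0$. We define the growth function

$$\gamma(r)=\inf\{\Gamma(z,\mu)+\Gamma(z,\nu):\ z\in\mathcal Z_\infty,\ d(\mu,\nu)\ge r\}.$$

Replacing $\mathcal Z_\infty$ by $\mathcal Z$ gives a lower bound $\gamma_0\le\gamma$ that does not depend on the run. We use the conventions $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$.

**Lemma 5.1.** *For every admissible run, $\Gamma(z(t),\nu(t))\to0$. As $s\to\infty$, uniformly for $t\in[s/3,3s]$,*

$$t\,\Gamma(z(t),\nu(s))=-\int_s^tB(\nu(s),\nu(u))\,\mathrm du+o(s).\tag{5.1}$$

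*Moreover,*

$$\limsup_{k\to\infty}G(\nu^k)\le4\Omega,\qquad\Omega:=\limsup_{s\to\infty}\sup_{s\le s'\le2s}\|g(s)-g(s')\|.\tag{5.2}$$

*Proof.* The values $J(\nu^k)$ decrease to a finite limit, so $I_k:=I(\nu^k,h_k)\to0$ by (3.1). Define

$$\Psi(t)=\int_a^b\log\int_Ke^{tz(t)(x,v)}\,\mathrm d\nu^0_x(v)\,\mathrm dx .$$

The functionals $z\mapsto t^{-1}\int\log\int e^{tz}\,\mathrm d\nu^0_x\,\mathrm dx$ are 1-Lipschitz on $X$. They converge pointwise to $M$, because $\nu_x^0$ has full support. The convergence is therefore uniform on $\mathcal Z$, and $\Psi(t)=tM(z(t))+o(t)$.

For $t\in(t_k,t_{k+1})$, the normalisation of $e^{tz(t)}\nu^0$ is $T_{t-t_k}\nu^k$. Consequently,

$$\Psi'(t)-\langle g(t),\nu(t)\rangle=I(\nu^k,t-t_k)\in[0,I_k],\tag{5.3}$$

and integration yields

$$tM(z(t))=\int_0^t\langle g(u),\nu(u)\rangle\,\mathrm du+o(t).\tag{5.4}$$

At $t=t_k$, the quantity $\langle tz(t),\nu^k\rangle-\Psi(t)$ is the integrated divergence of $\nu^k$ from $\nu^0$, so it is nonnegative. By (5.3), it is at least $-tI_k$ on $[t_k,t_{k+1})$. This proves $\Gamma(z(t),\nu(t))\to0$.

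Now subtract (5.4) at $s$ from (5.4) at $t$, and use $tz(t)=sz(s)+\int_s^tg$. We obtain

$$t\,\Gamma(z(t),\nu(s))=s\,\Gamma(z(s),\nu(s))+\int_s^t\langle g(u),\nu(u)-\nu(s)\rangle\,\mathrm du+o(s).$$

The integrand equals $-B(\nu(s),\nu(u))+J(\nu(s))-J(\nu(u))$. Since the costs converge, (5.1) follows.

Finally, $\|g(t)-z(t)\|\le\int_0^1\|g(t)-g(\lambda t)\|\,\mathrm d\lambda$. This integrand is bounded, and its upper limit is at most $j\Omega$ for $\lambda\in[2^{-j},2^{1-j}]$. Fatou's lemma gives $\limsup\|g(t)-z(t)\|\le\sum_{j\ge1}j2^{-j}\Omega=2\Omega$. Then (5.2) follows from

$$G(\nu(t))\le\Gamma(z(t),\nu(t))+2\|g(t)-z(t)\|.\qquad\square$$

We can now prove our main result. We apply (5.1) both forward and backward in $t$, so that the symmetric part of $B$ cancels.

**Theorem 5.2.** *Subject to Assumption 2.1, every admissible run satisfies*

$$\limsup_{k\to\infty}G(\nu^k)\le512\,L^2\,\liminf_{r\downarrow0}\frac{r^3\omega(r)}{\gamma(r)} .\tag{5.5}$$

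*In particular, all its accumulation points are extremals in each of the following cases:*

*(i) $\limsup_{r\downarrow0}\gamma(r)/r^3>0$;*

*(ii) $\limsup_{r\downarrow0}\gamma(r)/r^4=\infty$, and the second $y$-derivatives of $f,\ell,\varphi$ are locally Lipschitz in $y$, uniformly in $(x,v)$.*

*Proof.* For $0<\delta\le1$, define

$$D(\delta)=\limsup_{s\to\infty}\ \sup_{s\le s'\le2^\delta s}d(\nu(s),\nu(s')).$$

This function is finite and nondecreasing, and $D(\delta)\le2D(\delta/2)$. By (4.1) and (5.2), $\limsup G(\nu^k)\le4LD(1)$. We may thus assume $D(1)>0$. We may also assume that $\gamma(r)>0$ for all $r>0$: since $\gamma$ is nondecreasing, the right-hand side of (5.5) is otherwise infinite.

We first show that

$$0<2r<D(\delta)\quad\Longrightarrow\quad\gamma(r)\le\tfrac12L\,\delta\,D(\delta)^2\,\omega(D(\delta)).\tag{5.6}$$

Choose a sequence of intervals $[s_0,s_1]$ with $s_0\to\infty$, $s_1\le2^\delta s_0$ and $d(\nu(s_0),\nu(s_1))\ge2r$. For each $s\in[s_0,s_1]$, there is $i\in\{0,1\}$ with $d(\nu(s),\nu(s_i))\ge r$. Both $\Gamma(z(s_i),\nu(s_i))$ and $\operatorname{dist}(z(s_i),\mathcal Z_\infty)$ tend to zero. Hence, uniformly in $s$,

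$$s_0\,\gamma(r)\le s_0\Gamma(z(s_0),\nu(s))+s_1\Gamma(z(s_1),\nu(s))+o(s_0).$$

By (5.1), the right-hand side equals

$$\int_{s_0}^sB(\nu(s),\nu(u))\,\mathrm du-\int_s^{s_1}B(\nu(s),\nu(u))\,\mathrm du+o(s_0).$$

We average over $s\in[s_0,s_1]$ and exchange the names of $s$ and $u$ in the second term. The result is

$$s_0\,\gamma(r)\le\frac1{s_1-s_0}\iint_{s_0<u<s<s_1}\big[B(\nu(s),\nu(u))-B(\nu(u),\nu(s))\big]\,\mathrm du\,\mathrm ds+o(s_0).$$

In this integral, $d(\nu(s),\nu(u))\le D(\delta)+o(1)$. Also, $s_1-s_0\le(2^\delta-1)s_0\le\delta s_0$. Thus (4.2) gives (5.6).

Now fix $r$ with $0<2r<D(1)$. Because $\gamma(r)>0$, (5.6) shows that there is a smallest $\delta\in\{1,\frac12,\frac14,\dots\}$ with $D(\delta)>2r$. For this $\delta$,

$$\delta D(1)\le D(\delta)\le2D(\delta/2)\le4r .$$

Inserting these bounds and $\omega(4r)\le4\omega(r)$ in (5.6), we find

$$D(1)\le128\,L\,r^3\omega(r)/\gamma(r).$$

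This proves (5.5). Case (i) follows from $\omega(0+)=0$, and case (ii) from $\omega(r)\le Cr$. $\square$

When oscillations occur, the Hamiltonian has several maximisers and $\gamma$ may vanish near zero. Our second criterion allows this. It requires convexity only up to a multiple of the loss in the averaged Hamiltonian.

**Theorem 5.3.** *Consider an admissible run, and suppose that there are $c,\Lambda>0$ with*

$$c\,\|g_\mu-g_\nu\|^2\le B(\mu,\nu)+\Lambda\big(\Gamma(z,\mu)+\Gamma(z,\nu)\big)\tag{5.7}$$

*for all $\mu,\nu\in\mathcal U$ and $z\in\mathcal Z_\infty$. Then $G(\nu^k)\to0$.*

*Proof.* For $t\in[s,3s]$, let $A(t)=t\,\Gamma(z(t),\nu(s))$. In (5.1), apply (5.7) with a point of $\mathcal Z_\infty$ nearest to $z(u)$. Since $\Gamma(z(u),\nu(u))\to0$, we get

$$A(t)+c\int_s^t\|g(s)-g(u)\|^2\,\mathrm du\le\frac\Lambda s\int_s^tA(u)\,\mathrm du+o(s).$$

Grönwall's inequality gives $\sup A=o(s)$, and so $\int_s^{3s}\|g(s)-g(u)\|^2\,\mathrm du=o(s)$. If $s\le s'\le2s$, then both $[s,3s]$ and $[s',3s']$ contain $[2s,3s]$. The triangle inequality in $L^2(2s,3s;X)$ now shows that $\Omega=0$, and (5.2) applies. $\square$

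## 6. Classes of control problems

In this section, we give conditions on the data that imply our criteria for every run. Lipschitz and convexity constants are understood to be uniform in $x$ and locally uniform in $y$. We call $\psi$ uniformly convex if $\psi-c|\cdot|^2$ is convex for some $c>0$. If $F$ is Lipschitz in $v$, then

$$d(\mu,\nu)\le C\int_a^b\!\!\iint|v-v'|\,\mathrm d\mu_x(v)\,\mathrm d\nu_x(v')\,\mathrm dx .\tag{6.1}$$

**Proposition 6.1.** *In each of the following cases, $G(\nu^k)\to0$ for every admissible run.*

*(a) The set $K$ is convex, $f$ is affine in $v$, $\ell$ is uniformly convex in $v$, and $F$ is Lipschitz in $v$.*

*(b) The set $K$ is an interval, and $f,\ell$ are affine in $v$. There are $j\in\{1,2\}$, $c>0$ and a fixed sign such that all switching functions $\phi_\nu=\partial_vg_\nu$ satisfy $\pm\phi_\nu^{(j)}\ge c$ in the sense of distributions.*

*(c) We have $y=(y_1,y_2)$, $K=K_1\times K_2$ with $K_2$ convex, $\varphi=\varphi(y_2)$, and*

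$$f=\big(A(x)y_1+f_1(x,v_1),\ f_2(x,y_2)+f_3(x,y_2)v_2\big),\qquad\ell=\ell_0(x,y)+\ell_1(x,v_1)+\ell_2(x,v_2),$$

*where $\ell_0$ is uniformly convex in $y_1$ and $\ell_2$ is uniformly convex in $v_2$.*

*Proof.* (a) Every $z\in\mathcal Z$ is uniformly concave in $v$, with a common constant. Its maximiser $u_z(x)$ therefore satisfies

$$z(x,u_z(x))-z(x,v)\ge c\,|v-u_z(x)|^2 .\tag{6.2}$$

By (6.1), $\gamma_0(r)\ge cr^2$, and Theorem 5.2(i) applies.

(b) The slope $\phi$ of any $z\in\mathcal Z$ inherits the differential inequality. Hence $|\{|\phi|\le s\}|\le Cs^{1/j}$ for all $s>0$. For a measurable maximiser $u_z$, it follows that

$$\int_a^b\!\!\int_K|v-u_z(x)|\,\mathrm d\mu_x\,\mathrm dx\le Cs^{1/j}+\Gamma(z,\mu)/s .$$

Optimising in $s$ and using (6.1) gives $\gamma_0(r)\ge cr^{j+1}$. Theorem 5.2(i) applies again.

(c) Let $d_1$ and $d_2$ be the $L^2(a,b)$-norms of $y_{\mu,1}-y_{\nu,1}$ and $\int v_2\,\mathrm d(\mu_x-\nu_x)$, respectively. Grönwall's inequality gives $\|g_\mu-g_\nu\|\le C(d_1+d_2)$.

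In (4.3), we have $\dot y_1=y_{\mu,1}-y_{\nu,1}$ and $\|\dot y_2\|_\infty\le Cd_2$. The term $\delta(\partial_yH)$ acts only on $\dot y_2$ and has $L^2$-norm at most $Cd_2$. Therefore

$$B(\mu,\nu)\ge cd_1^2-Cd_1d_2-Cd_2^2\ge\tfrac c2d_1^2-C'd_2^2 .$$

Each $z\in\mathcal Z$ is the sum of a function of $(x,v_1)$ and a function of $(x,v_2)$ that is uniformly concave in $v_2$. As in (6.2), this yields $d_2^2\le C(\Gamma(z,\mu)+\Gamma(z,\nu))$. Thus (5.7) holds for large $\Lambda$. $\square$

No convexity in the state is required in (a) and (b). In (c), none is required in $y_2$ or $v_1$, so oscillations and a non-convex $J$ may occur together.

The proposition covers the five scalar test problems of [3]. Problems 3.2, 7.1 and 7.2 there belong to (c) without the second block. Problem 7.3 belongs to (b), since $\phi=y(p-1)$ satisfies $\phi'=-y\le-1/2$. So does Problem 7.4, for which $\phi''=-2$.

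The growth criterion is also generic. The proof uses an oscillating perturbation, in the spirit of Harsanyi's purification of mixed equilibria [12].

**Proposition 6.2.** *Let $F$ be Lipschitz in $v$. For $\xi$ in a dense $G_\delta$ subset of $C([a,b];\mathbb R^m)$, every admissible run for the running cost $\ell+\xi(x)\cdot v$ satisfies $G(\nu^k)\to0$.*

*Proof.* The perturbation leaves $y_\nu,p_\nu,d,\omega$ unchanged and translates $\mathcal Z$ by $-\xi\cdot v$. Write $\gamma_\xi$ for the resulting function $\gamma_0$. The sets

$$\mathcal O_j=\{\xi:\ \gamma_\xi(r)>r^3\text{ for some }0<r<1/j\}$$

are open. By Baire's theorem and Theorem 5.2(i), it suffices to show that they are dense. Absorbing a given perturbation into $\ell$, we only need to find elements of $\mathcal O_j$ near zero.

Fix $\delta,s>0$. For $z\in\mathcal Z$ and $w\in\mathbb R^m$, put $M_z(x,w)=\max_v(z(x,v)-w\cdot v)$ and

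$$\Theta_z(x,w)=\sum_{i=1}^m\big[M_z(x,w+se_i)+M_z(x,w-se_i)-2M_z(x,w)\big].$$

Let $q(v)=M_z(x,w)-z(x,v)+w\cdot v$. Testing the two shifted maxima with $v$ and $v'$, in either order, gives

$$s\,|v-v'|\le\Theta_z(x,w)+m\,(q(v)+q(v')).\tag{6.3}$$

The function $M_z$ is convex in $w$, with Lipschitz constant $\max_K|v|$. On each coordinate line, its second derivative thus has mass at most $2\max_K|v|$, and its second difference has integral at most $Cs^2$. Consequently, the mean of $\Theta_z(x,\cdot)$ over $[-\delta,\delta]^m$ is at most $Cs^2/\delta$.

Let $\chi$ be a 1-periodic triangular wave with range $[-\delta,\delta]$. Put $\xi_N(x)=(\chi(N\lambda_ix))_{i\le m}$, with rationally independent $\lambda_i$. As $N\to\infty$, the integral $\int\Theta_z(x,\xi_N(x))\,\mathrm dx$ tends to the integral of the above mean. This follows from trigonometric approximation and the Riemann-Lebesgue lemma. The convergence is uniform on the compact set $\mathcal Z$, since these integrals are uniformly Lipschitz in $z$.

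For large $N$, (6.1) and (6.3) therefore give

$$s\,d(\mu,\nu)\le C_0\big(s^2/\delta+\Gamma(z-\xi_N\cdot v,\mu)+\Gamma(z-\xi_N\cdot v,\nu)\big),$$

with $C_0$ independent of $s$ and $\delta$. Choose $r<\min\{1/j,\delta/(4C_0^2)\}$ and $s=\delta r/(2C_0)$. Then $\gamma_{\xi_N}(r)\ge\delta r^2/(4C_0^2)>r^3$, while $\|\xi_N\|_\infty\le\sqrt m\,\delta$. $\square$

## 7. Geometric convergence

A fixed positive lower bound on $\epsilon$ limits the speed of the scheme. For example, take $f=0$, $\varphi=0$, $\ell=v^2$, $K=[-1,1]$ and a uniform $\nu^0$. Then $J(\nu^k)\sim(b-a)/(2t_k)$, which is at least of order $1/k$ if the weights are bounded below. Theorem 4.2 allows the adaptive scheme to do better.

**Theorem 7.1.** *Assume the hypotheses of Proposition 6.1(a), and let $K$ have nonempty interior. Run Algorithm 3.1 with $\nu^0_x$ uniform on $K$.*

*(i) For every $y_a$, the weights $\epsilon_k$ tend to zero geometrically, and $\sum_kG(\nu^k)<\infty$.*

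*(ii) For $y_a$ outside a Lebesgue null set that does not depend on the parameters of the algorithm, there are an ordinary extremal $u^*$ with state and adjoint $(y^*,p^*)$, and constants $C>0$, $\kappa\in(0,1)$, such that*

$$\|(y_{\nu^k},p_{\nu^k})-(y^*,p^*)\|_\infty+\int_a^b\!\!\int_K|v-u^*(x)|\,\mathrm d\nu_x^k\,\mathrm dx+|J(\nu^k)-J(\delta_{u^*})|+G(\nu^k)\le C\kappa^k .$$

*Proof.* Write $J_k,G_k,g_k,y^k,p^k$ for the quantities associated with $\nu^k$, and let $J_\infty=\lim J_k$.

*Step 1: the variance.* Fix $z\in\mathcal Z$ and $x$, and let $q(v)$ be the left-hand side of (6.2). Let $\pi$ be the probability measure on $K$ with density proportional to $e^{-tq}$. Contracting $K$ towards $u_z(x)$ by a factor $\lambda\in(0,1)$, and using the convexity of $q$, we get

$$\int_Ke^{-tq}\,\mathrm dv\ge\lambda^m\int_Ke^{-\lambda tq}\,\mathrm dv .$$

By Jensen's inequality, $(1-\lambda)t\int q\,\mathrm d\pi\le-m\log\lambda$. Letting $\lambda\uparrow1$ gives the familiar bound from simulated annealing (compare [13])

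$$c\int_K|v-u_z(x)|^2\,\mathrm d\pi\le\int_Kq\,\mathrm d\pi\le m/t .\tag{7.1}$$

The measure $(T_s\nu^k)_x$ has this form with $t=t_k+s$. Hence $V(T_s\nu^k)\le C_1/t_k$ for $k\ge1$ and $s\ge0$.

*Step 2: the weights.* By (4.5), every trial with $h\le c_0t_k$ is accepted, where $c_0=(1-\eta)/(LC_1)$. Put $\beta_k=h_k/t_k$ for $k\ge1$. Since $h_k\le h_{k-1}/\zeta$, we have $\beta_k\le1/\zeta$.

If iteration $k$ contains a rejection, then $\beta_k>c_0/\sigma$. Otherwise, $\beta_k=1/\zeta$ for $k=1$, and $\beta_k=\beta_{k-1}/(\zeta(1+\beta_{k-1}))$ for $k\ge2$. The map $s\mapsto s/(\zeta(1+s))$ is increasing and is at least $s$ on $[0,1/\zeta-1]$. By induction,

$$\beta_k\ge\beta:=\min\{c_0/\sigma,\ 1/\zeta-1\}.$$

Thus $t_{k+1}\ge(1+\beta)t_k$ and $\epsilon_k\le1/(\beta t_k)$. In addition, (4.4) and (3.1) give

$$d(\nu^{k+1},\nu^k)^2\le C(J_k-J_{k+1}).\tag{7.2}$$

*Step 3: the defect.* Let $|z|_*$ be the essential supremum in $x$ of the Lipschitz constant of $z(x,\cdot)$. Since $f$ and $\partial_yH$ are Lipschitz in $v$, (4.1) gives $|g_\mu-g_\nu|_*\le Cd(\mu,\nu)$. The differences $E_k=z(t_k)-g_k$ satisfy

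$$E_{k+1}=(1+\beta_k)^{-1}E_k+g_k-g_{k+1}.$$

With $\vartheta=\beta/(1+\beta)$, convexity of the square and (7.2) yield

$$|E_{k+1}|_*^2\le(1-\vartheta)|E_k|_*^2+C_2(J_k-J_{k+1}).$$

Hence $W_k=|E_k|_*^2+C_2(J_k-J_\infty)\ge0$ satisfies

$$W_{k+1}\le W_k-\vartheta\,|E_k|_*^2 .\tag{7.3}$$

For fixed $x$, let $u$ and $w$ maximise $g_k$ and $z(t_k)$, respectively. By (6.2) and (7.1),

$$g_k(x,u)-\int_Kg_k\,\mathrm d\nu_x^k\le-c|u-w|^2+\frac m{t_k}+|E_k|_*\Big(|u-w|+\sqrt{\frac m{c\,t_k}}\Big).$$

Therefore

$$G_k\le C\big(|E_k|_*^2+1/t_k\big).\tag{7.4}$$

Summing (7.3) completes the proof of (i).

*Step 4: the exceptional set.* Let $u(x,y,p)$ be the maximiser of $H$. Adding the inequalities of type (6.2) for two pairs $(y,p)$ shows that $u$ is locally Lipschitz in $(y,p)$, uniformly in $x$. Consider

$$y'=f(x,y,u(x,y,p)),\quad p'=-\partial_yH(x,y,p,u(x,y,p)),\quad y(b)=\xi,\quad p(b)=-\nabla\varphi(\xi).\tag{7.5}$$

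By the linear growth of $f$, this system has a unique solution on $[a,b]$. The map $\Sigma:\mathbb R^n\to\mathbb R^n$, $\xi\mapsto y(a)$, is locally Lipschitz. By Rademacher's theorem and the area formula, the points where $\Sigma$ has no derivative or a singular derivative have an image of measure zero.

Take $y_a$ outside this image. Near each $\xi^*\in\Sigma^{-1}(y_a)$, we have $|\Sigma(\xi)-y_a|\ge c|\xi-\xi^*|$. These points are thus isolated. They lie in the ball of radius $R$, so there are finitely many. There is at least one, because the accumulation points of the run are extremals. Compactness now gives

$$\operatorname{dist}(\xi,\Sigma^{-1}(y_a))\le C\,|\Sigma(\xi)-y_a|,\qquad|\xi|\le R.\tag{7.6}$$

*Step 5: the rate.* By (6.2),

$$\int_a^b\!\!\int_K|v-u(x,y^k,p^k)|\,\mathrm d\nu_x^k\,\mathrm dx\le C\sqrt{G_k}.$$

So $(y^k,p^k)$ solves (7.5) with $\xi=y^k(b)$, up to an $L^1$-error of at most $C\sqrt{G_k}$. Grönwall's inequality gives $|\Sigma(y^k(b))-y_a|\le C\sqrt{G_k}$. By (7.6), $y^k(b)$ is within $C\sqrt{G_k}$ of $\Sigma^{-1}(y_a)$.

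Since $y^{k+1}(b)-y^k(b)\to0$ by (7.2), the nearest point of this finite set is eventually constant. Let $u^*$ be the corresponding extremal, and put $\nu^*=\delta_{u^*}$. Another application of Grönwall's inequality gives, for large $k$,

$$\|(y^k,p^k)-(y^*,p^*)\|_\infty+\int_a^b\!\!\int_K|v-u^*(x)|\,\mathrm d\nu_x^k\,\mathrm dx\le C\sqrt{G_k}.\tag{7.7}$$

Since $\nu^*$ is an extremal, the definition of $B$ implies

$$B(\nu^k,\nu^*)\le J_k-J(\nu^*)\le G_k-B(\nu^*,\nu^k).$$

By (4.1), (6.1) and (7.7), it follows that $|J_k-J(\nu^*)|\le CG_k$. In particular, $J_\infty=J(\nu^*)$. By (7.4), $W_k\le C_3(|E_k|_*^2+1/t_k)$ for large $k$, with some $C_3\ge1$. Then (7.3) gives

$$W_{k+1}\le(1-\vartheta/C_3)W_k+\vartheta/t_k .$$

As $t_k$ grows geometrically, $W_k$ decays geometrically. Together with (7.4) and (7.7), this proves (ii). $\square$

## 8. A problem with quartic growth

We now show that the exponent four in Theorem 5.2(ii) cannot be included. As in the spiralling examples for gradient methods [1], the iterates approach a circle without converging.

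**Problem 8.1.** Let $[a,b]=[0,1]$ and $K=S^1\times[-1,1]$, with $v=(e^{i\alpha},w)$. The state is $y=(Y,\rho)\in\mathbb C^2\times\mathbb R$, where $\mathbb C^2$ carries the real scalar product of $\mathbb R^4$. Consider

$$f=(e^{i\alpha},e^{2i\alpha},w),\qquad\ell=w^2/2,\qquad y_a=0 .$$

**Theorem 8.2.** *There is a $C^\infty$ terminal cost for Problem 8.1, and an admissible run with constant weight $\epsilon=1$ and a smooth positive initial density, such that*

$$\gamma(r)\ge c\,r^4\quad\text{for all }r>0,\qquad\liminf_{k\to\infty}G(\nu^k)\ge1 .$$

*In particular, no accumulation point of this run is an extremal.*

*Proof.* We prescribe the run first, and then construct the cost. For large $t$, let

$$\theta=\log t,\qquad Q(t)=t\,\big(2e^{i\theta},-\tfrac12e^{2i\theta}\big),\qquad S(t)=t/\theta .$$

Let $\pi_t$ be the control, independent of $x$, with density proportional to

$$\exp\big(Q(t)\cdot(e^{i\alpha},e^{2i\alpha})+S(t)w-tw^2/2\big).$$

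Notice that $Q(t)\cdot(e^{i\alpha},e^{2i\alpha})=t\big[\frac32-(1-\cos(\alpha-\theta))^2\big]$. By symmetry, the terminal state of $\pi_t$ has the form $(Y(t),\rho(t))$ with $Y(t)=(c_1(t)e^{i\theta},c_2(t)e^{2i\theta})$. Here $c_j(t)$ is the mean of $\cos j\alpha$ for the density proportional to $e^{-t(1-\cos\alpha)^2}$ on $[-\pi,\pi]$.

Call a smooth function of $t$ *negligible* if, for some $\tau>0$, it and all its $\theta$-derivatives are $O(e^{-\tau\theta})$. This property is preserved under multiplication by functions that, together with all their derivatives, are polynomially bounded in $\theta$.

The functions $1-c_j$ are negligible. Indeed, scaling shows that the mean of $|\alpha|^l$ is $O(t^{-l/4})$. The $l$th $t$-derivative of $1-c_j$ is a sum of products of means, each containing in total one factor $1-\cos j\alpha$ and $l$ factors $(1-\cos\alpha)^2$. It is therefore $O(t^{-1/2-l})$. The function

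$$\rho(t)-\frac1\theta=\frac{e^{-t(1+1/\theta)^2/2}-e^{-t(1-1/\theta)^2/2}}{t\int_{-1}^1e^{-t(w-1/\theta)^2/2}\,\mathrm dw}$$

is negligible as well.

Hence $t\mapsto\rho(t)$ is a diffeomorphism of a half-line onto an interval $(0,\rho_*)$. Moreover, $(\mathrm d\rho/\mathrm d\theta)^{-1}$ and its derivatives are polynomially bounded in $\theta$. It follows that any negligible function, viewed as a function of $\rho$, extends smoothly by zero to $\rho\le0$.

Next, define

$$\Phi_0(Y)=|Y_1|^2-\tfrac14|Y_2|^2+\operatorname{Im}(Y_1^2\bar Y_2),\qquad\text{so that}\quad\nabla\Phi_0=\big(2Y_1+2i\bar Y_1Y_2,\ -\tfrac12Y_2-iY_1^2\big).$$

Direct substitution gives $\nabla\Phi_0(e^{i\theta},e^{2i\theta})=Q'(t)$. The $l$th derivatives of $Q$ and $S$ are $O(t^{1-l})$. Therefore

$$E(t):=Q(t+1)-Q(t)-\nabla\Phi_0(Y(t))$$

is negligible. Define $U$ on $(0,\rho_*)$, up to a constant, by

$$U'(\rho(t))=S(t+1)-S(t)+E(t)\cdot Y'(t)/\rho'(t).$$

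Since $S'=\theta^{-1}-\theta^{-2}$, the difference $U'(\rho)-(\rho-\rho^2)$ is negligible. Consequently, with $t=t(\rho)$, the function

$$\Phi(Y,\rho)=\Phi_0(Y)+E(t)\cdot(Y-Y(t))+U(\rho)$$

extends smoothly to $\mathbb C^2\times(-\infty,\rho_*)$. Using a cutoff, we choose a globally smooth $\varphi$ that equals $-\Phi$ for $\rho\le\rho_*/2$.

For large $t$, the adjoint of $\pi_t$ is constant in $x$ and equals

$$\nabla\Phi(Y(t),\rho(t))=\big(Q(t+1)-Q(t),\ S(t+1)-S(t)\big).$$

Thus $T_1\pi_t=\pi_{t+1}$. For $s\in[0,1]$, the density of $T_s\pi_t$ with respect to $\pi_t$ is uniformly bounded. Hence $V(T_s\pi_t)\le CV(\pi_t)\to0$. By (4.5), the sequence $\nu^k=\pi_{\bar t+k}$ is an admissible run for any given $\eta$, provided that $\bar t$ is large.

The sums defining the averaged Hamiltonians telescope. We find that each element of $\mathcal Z_\infty$ has the form

$$z=\tfrac32-(1-\cos(\alpha-\bar\theta))^2-w^2/2$$

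for some $\bar\theta$. Then $\max z-z(v)\ge c|v-(e^{i\bar\theta},0)|^4$, and (6.1) with Hölder's inequality gives $\gamma(r)\ge cr^4$.

On the other hand, with $\psi=\alpha-\log t$, we have, uniformly on $K$,

$$g_{\pi_t}=\tfrac32-(1-\cos\psi)^2+2\sin\psi\,(1-\cos\psi)-w^2/2+o(1).$$

The mean of this function under $\pi_t$ tends to $3/2$. Its value at $\psi=\pi/2$, $w=0$ tends to $5/2$. Therefore $\liminf G(\nu^k)\ge1$. $\square$

## 9. Conclusion

The one-step descent property of the SQH-KL scheme was extended, under an Armijo test, to an asymptotic bound on the defect in the maximum principle. For smooth data, this bound makes all accumulation points extremals whenever the growth function of the run is not $O(r^4)$. The exponent is sharp within the class of admissible runs. Under the hypotheses of Theorem 7.1, the adaptive scheme converges geometrically for almost every initial state, with no convexity in the state.

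These results concern extremality and do not assert global optimality. Problems with oscillations are covered only under condition (5.7), which we have not verified for the bioreactor model of [3]. It also remains open whether the behaviour in Theorem 8.2 can occur with the adaptive weights of Algorithm 3.1.
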